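# A short proof of the efficiency gap between adaptive and uniform data collection for multiple Naïve Bayes classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

When many binary classification tasks share a budget of noisy labels, the error decays exponentially in the number of labels per task. Manino, Tran-Thanh and Jennings showed that uncertainty sampling and information gain maximisation achieve at least twice the exponential rate of uniform allocation, both with known accuracies and with calibrated estimates of them. We give a short, self-contained proof of this theorem, including the exact value of both rates. Its core is a deterministic observation: under uncertainty sampling, all tasks but one end with nearly an equal share of the total evidence, or more. The rest follows from Jensen's inequality and the law of large numbers. No stopping times, Wald's equation, concentration inequalities or moment assumptions are needed. The argument also replaces an intermediate bound of the original proof that fails for some populations of predictors.

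*Keywords:* classification, Naïve Bayes, crowdsourcing, uncertainty sampling, error exponents

## 1. Introduction

A crowdsourcing platform with many images to classify can pay for only so many opinions. It may buy the same number for every image, or spend more where the workers disagree. Adaptive rules of the second kind perform well in experiments [14, 15], and it is natural to ask how much they gain.

With $R$ labels per task on average, the error behaves like $\exp(-cR)$, so the question concerns the constant $c$. Karger et al. [6] show that adaptivity does not change the order of this tradeoff, and Gao et al. [3] find the exact constant for a fixed allocation. Manino et al. [10] derive a constant $c_{uni}$ for uniform allocation and a constant $c_{ada}$ shared by uncertainty sampling and information gain maximisation. Their main theorem is that these rates satisfy

$$c_{ada}\ge 2c_{uni}$$

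for both known and estimated accuracies (Theorems 7 and 13 therein).

Most of the work lies in showing that the two constants really are the rates of the policies. For the adaptive policies, the proof in [10] models each task as a random walk stopped at a threshold. It then needs Wald's equation, estimates of the overshoot, the finite variance of the stopping time, and a passage from a fixed threshold to a fixed budget. That paper extends [9] and the preprint [8], which uses gambler's ruin bounds for bounded weights. We know of no simpler published proof. In the related problem of thresholding bandits, Ouhamma et al. [12] also work with one hitting time per arm.

In this paper we prove the theorem from first principles, with three simplifications. First, we replace the stopped walks by two facts that hold on every run of uncertainty sampling. They reduce the problem to a single i.i.d. sum of fixed length. Second, we derive all the remaining error bounds from one identity. Each lower bound, and the final comparison, is then an application of Jensen's inequality. Third, we obtain the equivalence of the two adaptive policies without differentiating the information gain. The same proof covers known and estimated accuracies. Several ingredients are classical or borrowed, and we credit them where they appear.

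Section 2 describes the model. Section 3 proves the theorem for known accuracies, and Section 4 shows that the proof applies to estimated ones. Section 5 concludes.

## 2. Preliminaries

We use the one-coin model of Dawid and Skene [2]. There are $M$ tasks, whose classes $y_i\in\{\pm1\}$ are independent and uniform. The budget is $B=MR$ labels, where $R$ is a positive integer. At each time $t\le B$ a predictor arrives with accuracy $p_t$, drawn from an arbitrary distribution $f_p$ on $(0,1)$. It is assigned a task $i_t$ and returns the label $x_t=\varepsilon_t y_{i_t}$, where $\varepsilon_t=+1$ with probability $p_t$ and $\varepsilon_t=-1$ otherwise.

The pairs $(p_t,\varepsilon_t)$ are i.i.d. and independent of the classes, and any task can be chosen at any time. Independent steps and the absence of collisions are also the assumptions behind the rates in [10, Section 3.3]. As in that paper, rates are computed by letting $M\to\infty$ and then $R\to\infty$.

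We write $\sigma(u)=1/(1+e^{-u})$, $u^+=\max(u,0)$ and $u^-=\max(-u,0)$.

### 2.1. Aggregation method

Weighted majority voting [11] gives predictor $t$ the weight $w_t=\log(p_t/(1-p_t))$, so that

$$\mathbb P(\varepsilon_t=\pm1\mid w_t)=\sigma(\pm w_t).\tag{1}$$

The log-odds of task $i$ are $z_i^t=\sum_{r\le t:\,i_r=i}x_rw_r$, and we call $|z_i^t|$ its *margin*. The prediction $\hat y_i$ is the sign of $z_i^B$, or a fair coin if $z_i^B=0$.

Let $H_t$ be the history of weights, assignments and labels up to time $t$. Assignments depend on the classes only through observed data, so the likelihood factorises over the tasks. By Equation 1, label $x_t$ multiplies the odds of its task by $\sigma(x_tw_t)/\sigma(-x_tw_t)=e^{x_tw_t}$. Hence

$$\mathbb P(y_i=\pm1\mid H_t)=\sigma(\pm z_i^t),\tag{2}$$

and the probability of error, averaged over the tasks, is

$$P_e\equiv\frac1M\sum_{i=1}^M\mathbb P(\hat y_i\ne y_i)=\frac1M\sum_{i=1}^M\mathbb E\{\sigma(-|z_i^B|)\}.\tag{3}$$

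### 2.2. Collection policies

A policy chooses $i_t$ from $H_{t-1}$ and $w_t$, possibly at random. We compare three of them.

- **Uniform allocation (`UNI`)** gives $R$ labels to each task in a fixed order.
- **Uncertainty sampling (`US`)** chooses a task of smallest margin.
- **Information gain maximisation (`IG`)** chooses a task that maximises the expected Kullback-Leibler divergence of its updated posterior from its current one.

Ties are broken by a fixed order or uniformly at random. We call a policy *greedy* if it chooses a task of smallest margin whenever $w_t\neq0$.

## 3. Known predictors' accuracy

In this section we find the rate of each policy and then compare the rates. Besides independence, the only property of the weights we use is Equation 1.

### 3.1. One random walk for all the tasks

Define the steps $s_t=\varepsilon_tw_t$. They are i.i.d. copies of a variable $s$ and do not depend on the policy, which only decides how to share them among the tasks:

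$$y_iz_i^t=\sum_{r\le t:\,i_r=i}s_r.\tag{4}$$

The constants of [10, Equations 42 and 43] are

$$\begin{aligned}
c_{uni}&=-\log\mathbb E\{e^{-s/2}\}=-\log\mathbb E\big\{2\sqrt{p(1-p)}\big\},\\
c_{ada}&=\mathbb E\{s\}=\mathbb E\Big\{(2p-1)\log\frac p{1-p}\Big\}.
\end{aligned}\tag{5}$$

The first is finite, and we allow the second to be infinite.

Let $Z=y_Iz_I^B$, where $I$ is a uniformly random task, independent of everything else. Equations 1 and 2 show that both $U=s$ and $U=Z$ have the following symmetry, which is standard for log-likelihood ratios [13]:

$$\text{given }|U|=u,\quad U=\pm u\ \text{ with probabilities }\ \sigma(\pm u).\tag{6}$$

In particular $\mathbb E\{U^-\}\le1/e$, because $u\sigma(-u)\le ue^{-u}\le1/e$. Moreover, $\sigma(u)e^{-u}+\sigma(-u)=2\sigma(-u)$, so Equation 3 becomes

$$P_e=\tfrac12\,\mathbb E\{e^{-Z^+}\}.\tag{7}$$

### 3.2. Performance of the `UNI` policy

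We use the exponential change of measure familiar from Chernoff [1] and Gao et al. [3]. Jensen's inequality takes the place of the tail estimate that follows it in [3, 10].

**Theorem 1.** *There is a finite $v$, depending only on the law of $s$, such that under `UNI`*

$$\tfrac12\exp\big(-c_{uni}R-\tfrac12\sqrt{vR}\big)\le P_e\le\tfrac12\exp(-c_{uni}R).\tag{8}$$

*Proof.* Let $q$ be the probability distribution with density $e^{c_{uni}-s/2}$ with respect to the law of $s$. We have

$$\sigma(u)e^{-u/2}=\sigma(-u)e^{u/2}=\frac1{2\cosh(u/2)}.$$

Thus, by Equation 6, $q$ is symmetric about zero and has finite variance $v=e^{c_{uni}}\mathbb E\{s^2/\cosh(s/2)\}$.

Under `UNI`, $Z$ is a sum of $R$ independent steps. Since $Z^+=Z/2+|Z|/2$, Equation 7 gives

$$P_e=\tfrac12e^{-c_{uni}R}\,\mathbb E_q\{e^{-|Z|/2}\},$$

where the $R$ steps are now drawn from $q$. The last expectation is at most 1. By Jensen's inequality it is at least $\exp(-\mathbb E_q\{|Z|\}/2)$, and $\mathbb E_q\{|Z|\}\le\mathbb E_q\{Z^2\}^{1/2}=\sqrt{vR}$. □

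### 3.3. Performance of the `US` policy

The next bound is the main step. For $K>0$, let $\mu_K=\mathbb E\{\min(s,K)\}$. Since $\mathbb E\{s^-\}\le1/e$, this quantity is finite, and it increases to $c_{ada}$ as $K\to\infty$.

**Theorem 2.** *Under any greedy policy, for every $R$ and every $K>0$,*

$$\limsup_{M\to\infty}P_e\le\exp(K-\mu_KR).\tag{9}$$

*Proof.* Let $a=\max_{0\le t\le B}\min_i|z_i^t|$. Two facts hold on every run.

*(i) At most one task ends with margin below $a$.* At the time the maximum is attained, there is no such task. Whenever there is none, the next step creates at most one. Whenever there is exactly one, it is the unique task of smallest margin, so the next step changes no other margin.

*(ii) The steps of each task, truncated at $K$, sum to at most $a+K$.* This is clear if the task has no non-zero step. Otherwise, just before its last non-zero step it had the smallest margin, which is at most $a$. By Equation 4 its earlier steps sum to at most $a$. Truncation can only lower this sum, and the last step adds at most $K$.

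Summing (ii) over the tasks gives

$$\sum_{t=1}^{B}\min(s_t,K)\le M(a+K).\tag{10}$$

Combining Equation 3 with (i) and then with Equation 10, we obtain

$$P_e\le\frac1{2M}+\mathbb E\{\sigma(-a)\}\le\frac1{2M}+\mathbb E\Big\{\sigma\Big(K-\frac1M\sum_{t=1}^{MR}\min(s_t,K)\Big)\Big\}.\tag{11}$$

By the law of large numbers and bounded convergence, the right-hand side tends to $\sigma(K-\mu_KR)\le\exp(K-\mu_KR)$. □

The level $a$ is the threshold $z_B$ of [10]. Fact (i) is close to a remark of Ouhamma et al. [12], that only one arm is sampled after the smallest index peaks. Looking at the last pull of an arm is a common device in bandit analysis, for example in Locatelli et al. [7]. The truncation is the one used in the textbook proof of the elementary renewal theorem. The simplification comes from combining these in Equation 10: we add up the evidence that the tasks receive, and never need to know how many labels each one uses.

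The matching lower bound holds for all policies.

**Theorem 3.** *Under any policy, for every $M$ and $R$,*

$$P_e\ge\tfrac12\exp(-c_{ada}R-1/e).\tag{12}$$

*Proof.* We may assume that $c_{ada}$ is finite. Averaging Equation 4 over the tasks gives $\mathbb E\{Z\}=c_{ada}R$. Hence $\mathbb E\{Z^+\}=\mathbb E\{Z\}+\mathbb E\{Z^-\}\le c_{ada}R+1/e$. Now apply Jensen's inequality to Equation 7. □

Bounds of this type go back at least to Kailath [5]. Since $1/e<0.56$, this one implies Theorem 5 of [10].

### 3.4. Performance of the `IG` policy

The expected information gain is the mutual information between the class and the next label. As in Houlsby et al. [4], we compute it from the entropy of the label.

**Theorem 4.** *If $w_t\ne0$, the tasks of largest expected information gain are exactly those of smallest margin. In particular, `IG` is greedy.*

*Proof.* Let $h(m)$ be the entropy of a $\pm1$ variable with mean $m$, a strictly decreasing function of $|m|$. Given $H_{t-1}$ and $w_t$, the variables $y_i$ and $\varepsilon_t$ are independent, with means $\tanh(z_i^{t-1}/2)$ and $\tanh(w_t/2)$. The mutual information between $y_i$ and $\varepsilon_ty_i$ is therefore

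$$h\big(\tanh(z_i^{t-1}/2)\tanh(w_t/2)\big)-h\big(\tanh(w_t/2)\big).$$

For $w_t\neq0$ this is strictly decreasing in $|z_i^{t-1}|$. □

### 3.5. Policy comparison

We can now prove the main theorem. For a given policy, let $P(R)$ denote either $\limsup_{M\to\infty}P_e$ or $\liminf_{M\to\infty}P_e$.

**Theorem 5.** *For any distribution $f_p$,*

$$\lim_{R\to\infty}-\frac1R\log P(R)=\begin{cases}c_{uni}&\text{under }\mathtt{UNI},\\ c_{ada}&\text{under }\mathtt{US}\text{ and }\mathtt{IG}.\end{cases}\tag{13}$$

*Furthermore $c_{ada}\ge2c_{uni}$, and the inequality is strict unless the weights are almost surely zero.*

*Proof.* Theorem 1 gives the rate of `UNI`. For `US` and `IG`, Theorems 2 and 4 show that the lower limit in Equation 13 is at least $\mu_K$ for every $K$, and thus at least $c_{ada}$. Theorem 3 shows that the upper limit is at most $c_{ada}$. Finally, Jensen's inequality gives

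$$c_{uni}=-\log\mathbb E\{e^{-s/2}\}\le\tfrac12\mathbb E\{s\}=\tfrac12c_{ada}.\tag{14}$$

Equality requires $s$ to be constant, and by Equation 6 that constant must be zero. □

Equation 14 is the classical comparison between the Bhattacharyya distance and the Kullback-Leibler divergence (see [5]). The factor 2 cannot be improved. If all the weights equal $w$, then $c_{ada}=w\tanh(w/2)$ and $c_{uni}=\log\cosh(w/2)$, and their ratio tends to 2 as $w\to\infty$.

The proof for known accuracies is now complete. The next two subsections are supplements and are not needed for it.

#### 3.5.1. Impact of the last step

In place of our Theorem 2, Theorem 4 of [10] states the bound $P_e\le\exp(-c_{ada}(R-1))$. Its proof gives the threshold-crossing step the mean of an ordinary step (Equation 27 therein), although large steps are more likely to cross.

The bound can indeed fail. Fix $R\ge2$, and let the weight be 6 with probability $1/(2R)$ and zero otherwise. The expected number of non-zero steps is $M/2$. On average, at least half the tasks therefore end with margin zero, and $P_e\ge1/4$ for every $M$ and every policy. Yet $c_{ada}(R-1)\ge\frac32\tanh3>\log4$.

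The truncation in Theorem 2 accounts for this step and shows that the rate claimed in [10] is correct. If all the weights satisfy $|w|\le K$, Equation 9 reads $\exp(K-c_{ada}R)$.

#### 3.5.2. Finitely many tasks

The term $1/(2M)$ in Equation 11 does not decay with $R$. A short additional argument removes it, so the gap also holds for every sufficiently large fixed $M$.

**Theorem 6.** *For every $c\in(0,c_{ada})$ there are constants $C$ and $M_0$ such that any greedy policy has $P_e\le Ce^{-cR}$ for all $M\ge M_0$ and all $R$.*

*Proof.* Choose $K$ with $\mu_K>c$, and let $b=cR-K$. Since $\mathbb E\{e^{-s/2}\}\le1$, the moment generating function of $\min(s,K)$ is finite near zero. Hence $e^{-\gamma}\equiv\mathbb E\{e^{\lambda(c-\min(s,K))}\}<1$ for some small $\lambda>0$. By Equation 10 and Markov's inequality,

$$\mathbb P(a<b)\le\mathbb P\Big(\sum_{t\le B}\min(s_t,K)<cB\Big)\le e^{-\gamma MR}.$$

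Consider the rule that predicts the sign of $z_i^t$ at the first time that $|z_i^t|\ge b$, and guesses if there is no such time. Such a time exists whenever $a\ge b$. By Equation 2, this rule errs with probability at most $\sigma(-b)+e^{-\gamma MR}$. The prediction $\hat y_i$ is Bayes-optimal given $H_B$, so it does no worse. Take $M_0=c/\gamma$ and $C=e^K+1$. □

## 4. Estimated predictors' accuracy

Suppose now that we only see an estimate $\hat p_t\in(0,1)$ of each accuracy. The triples $(p_t,\hat p_t,\varepsilon_t)$ are i.i.d. and independent of the classes, with $\mathbb P(\varepsilon_t=+1\mid p_t,\hat p_t)=p_t$. The aggregator and the policies treat $\hat p_t$ as the accuracy, so that $w_t=\log(\hat p_t/(1-\hat p_t))$. With $s=\varepsilon w$ as before, the constants become those of [10, Equations 66 and 67]:

$$\begin{aligned}
c_{uni}&=-\log\mathbb E\{e^{-s/2}\}=-\log\mathbb E\Big\{p\sqrt{\tfrac{1-\hat p}{\hat p}}+(1-p)\sqrt{\tfrac{\hat p}{1-\hat p}}\Big\},\\
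c_{ada}&=\mathbb E\{s\}=\mathbb E\Big\{(2p-1)\log\frac{\hat p}{1-\hat p}\Big\}.
\end{aligned}\tag{15}$$

Theorem 13 of [10] assumes that the estimates are calibrated, in the sense that a prediction with margin $u$ is correct with probability $\sigma(u)$. We need this only for a task that holds a single label, where it says

$$\mathbb P\big(s>0\,\big|\,|s|\big)=\sigma(|s|)\quad\text{on the event }s\neq0.\tag{16}$$

For example, Equation 16 holds when $\hat p$ is the posterior mean of $p$ after a set of trials, because then $\mathbb P(\varepsilon=+1\mid\hat p)=\hat p$.

**Theorem 7.** *For any distribution $f_p$ and any estimates satisfying Equation 16, Theorem 5 holds with the constants in Equation 15.*

*Proof.* Whenever a weight is negative, reverse the sign of both the weight and the label. Whenever a weight is zero, replace the label by a fair coin. This changes neither the steps, nor the log-odds, nor the choices of the three policies. The new pairs $(w_t,\varepsilon_t)$ are i.i.d., and by Equation 16 they satisfy Equation 1. We are therefore in the setting of Section 3, with known accuracies $\sigma(w_t)$ and the same law of $s$. □

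The same reduction carries Theorem 1 over to this setting. Thus $c_{uni}$ is the exact rate of `UNI` with calibrated estimates, a case in which the upper and lower bounds of [10, Section 4.2] do not match.

## 5. Conclusions

We have given a short proof that uncertainty sampling and information gain maximisation achieve at least twice the error exponent of uniform allocation. Every policy collects the same total evidence. Uniform allocation leaves the share of each task to chance, so its rate is determined by the exponential moment $\mathbb E\{e^{-s/2}\}$. A greedy policy evens out the shares, so its rate is the mean $\mathbb E\{s\}$. Jensen's inequality compares the two.

Facts (i) and (ii) in the proof of Theorem 2 involve no probability, so they may also be useful for dependent predictors. They do require that a task of smallest margin is always available. We leave open their extension to collisions, where a returning predictor cannot label the same task twice.
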